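# Nearly Optimal Sparsification of Influence Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a factor $n^{o(1)}$, how many arcs are needed in the worst case to preserve the influence of all seed sets in the independent cascade model. The answer depends on the number $n$ of nodes and on the sum $W$ of the arc probabilities.

Every directed network with $W\ge1$ has a reweighted subnetwork with $n^{1+o(1)}\sqrt W/\varepsilon^2$ arcs that preserves the expected spread of every seed set within a factor $1\pm\varepsilon$. There is no restriction on degrees, cascade length, or the number of seeds. The subnetwork can be found in randomized polynomial time.

For fixed $\varepsilon$ and $n\le W\le n^2$, this size is optimal up to a factor $n^{o(1)}$, even if arbitrary data structures are allowed. We also show that undirected networks can require $n^{4/3-o(1)}$ arcs. Thus influence, unlike cuts, does not admit near-linear sparsifiers even in undirected graphs.

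**Keywords:** Social Networks, Influence, Sparsification, Percolation

## 1. INTRODUCTION

Mathioudakis, Bonchi, Castillo, Gionis and Ukkonen [14] proposed to replace an influence network by a sparse *backbone*. They selected arcs by the likelihood of a propagation log. Their experiments showed that seeds chosen on the backbone are almost as influential as seeds chosen on the full network. This raises a basic question: how small can a backbone be if it must predict the influence of every seed set?

The number of nodes alone gives no useful answer, since networks with probability-one arcs can require $\Omega(n^2)$ bits [6]. But influence networks are often dense for a different reason: they have many arcs, each of which rarely transmits. The relevant quantity is then the *mass* $W$, the sum of all arc probabilities. Mass $O(n)$ means that an average node transmits along a bounded number of arcs, although the network may have $\Theta(n^2)$ arcs. One might expect about $W$ arcs to suffice. We show that the correct number is about $n\sqrt W$.

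In outline, our approach is as follows. We let the arc probabilities perform small multiplicative random walks, which drive most of them to zero. An arc is frozen, and kept, when its probability or its *load* becomes large. The load counts how often the arc is among the first arcs of its tail to be examined by a backward search.

The difficulty is to control all $2^n$ seed sets at once, including those whose cascades are long and sensitive to small changes. We do this with a correlation inequality for directed cascades. It shows that, once the arcs leaving nodes of low marginal value are exposed, only a few seeds still matter.

Our contributions are the following.

- For $n\le W\le n^2$, any data structure that approximates all spreads in networks of mass at most $W$ needs $n^{1-o(1)}\sqrt W$ bits in the worst case. This holds even for approximation factors $n^{o(1)}$. For undirected networks of mass $O(n)$ we obtain $n^{4/3-o(1)}$. The same bounds hold for the number of arcs (Section 4).
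- We give DRIFT, a polynomial-time algorithm that preserves all spreads within $1\pm\varepsilon$ using $n^{1+o(1)}\sqrt W/\varepsilon^2$ reweighted arcs, in every directed network with $W\ge 1$ (Sections 5 and 6).
- The same algorithm achieves $n^{1+o(1)}\bar\sigma/\varepsilon^2$ arcs, where $\bar\sigma$ is the mean spread of a single node. So the backbone is almost linear when a typical node has small influence (Section 5).
- One backbone serves influence maximization under all budgets and constraints simultaneously (Section 7).

## 2. RELATED WORK

Kempe et al. [11] introduced influence maximization in the independent cascade model, and Borgs et al. [4] introduced its solution by backward searches. Following [14], Parchas et al. [17] and Mercier et al. [15] sparsified probabilistic networks with reweighting. They evaluated the effect on reachability and epidemics experimentally. Cut and spectral sparsifiers [3, 22] have near-linear size, but their guarantees concern quantities that are linear in the arc weights.

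The closest positive result is that of Sadeh et al. [20]. They show that $O(s\tau\varepsilon^{-2}\log n)$ simulations suffice to select $s$ seeds for cascades of $\tau$ steps. Our bound has neither parameter, and gives relative error for every seed set.

The spread is a sum of coverage functions, and such sums can be reduced to $\tilde O(n/\varepsilon^2)$ terms [9, 12]; see [2] for the current state of that subject. Each term may involve $\Omega(n)$ nodes, however, and the result is not a subnetwork. Chierichetti et al. [6] show that sketching coverage functions takes $\tilde\Theta(n^2)$ bits. Their lower bound for neighborhood sizes corresponds to the endpoint $W=\Theta(n^2)$ of our problem. We know of no earlier subquadratic bound for all seed sets in general directed networks of mass $O(n)$.

Several of our tools have precedents. The lower bound uses the graphs of Alon et al. [1]; induced matchings were used for cut sketches by Kapralov et al. [10]. Sparsification by repeated perturbation of weights appears in Reis and Rothvoss [19]. Lemma 2 uses the entropy argument of [8], and Lemma 3 uses the Maurey–Pisier interpolation [18]. Lemma 4 is in the tradition of revealment inequalities [21], and Lemma 7 uses a device of Newman [16]. Lemma 6 is inspired by the Kozma–Nitzan gluing inequality for undirected percolation [13], now a theorem (see [7]). We need a different, directed statement, and prove it directly.

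## 3. PRELIMINARIES

A *network* $G=(V,D,p)$ is a directed graph on $n$ nodes, without loops or parallel arcs, with a probability $p_e$ on each arc. Each arc is *live* independently with its probability, and *dead* otherwise. We write $S\to t$ if a path of live arcs, possibly empty, leads from $S$ to $t$. Let $R(S)=\{t:S\to t\}$. The *spread* of $S$ in the independent cascade model is $\sigma(S)=\mathbb E|R(S)|$ [11]. For nonempty $S$ we have $1\le|S|\le\sigma(S)\le n$.

The *mass* and the *mean spread* are
$$W=\sum_{e\in D}p_e,\qquad \bar\sigma=\frac1n\sum_{y\in V}\sigma(\{y\}).$$
Note that $W\le n\bar\sigma$. A network is *undirected* if each arc has a reverse arc of the same probability. The *gain* of a node $y$ is
$$a_y(S)=\sigma(S\cup\{y\})-\sigma(S)=\sum_t\Pr[y\to t,\ S\not\to t].$$

An arc $e$ is *pivotal* for $S\to t$ if this event holds when $e$ is made live and fails when $e$ is made dead. Put
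$$\pi_{t,e}(S)=p_e\Pr[e\text{ is pivotal for }S\to t],\qquad \pi_e(S)=\sum_t\pi_{t,e}(S).$$
The spread is multilinear in $p$, and $p_e\,\partial\sigma(S)/\partial p_e=\pi_e(S)\le\sigma(S)$.

**Backward search.** Fix an order on $D$. The search from $t$ starts with $A=\{t\}$. It repeatedly *probes* the first unprobed arc $(y,x)$ with $x\in A$ and $y\notin A$, and adds $y$ to $A$ if that arc is live. It ends with $A_t=\{x:x\to t\}$. We use three immediate facts.

- Whether $e$ is probed, and the history before that probe, do not depend on the state of $e$.
- Every arc that is pivotal for $S\to t$ is probed.
- At most one probed arc leaving a node $y$ is live. If there is one, then $y\to t$.

**Early and late probes.** Fix $K\ge2$ and $0<\delta\le1/(2K)$. Suppose we are given a set $F\subseteq D$ of *small* arcs, with *reference weights* satisfying
$$q_e\le\delta,\qquad q_e/2\le p_e\le2q_e\qquad(e\in F).\tag{1}$$
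In particular, $p_e\le1/2$ on $F$. The probe of a small arc leaving $y$ is *early* if the small arcs leaving $y$ that were probed before it have total reference weight less than $K\delta$. Otherwise it is *late*. The *load* of $e\in F$ is
$$J_e=\sum_t\Pr[e\text{ is probed early in the search from }t].$$

**Conventions.** The letter $C$ denotes absolute constants, $n$ is sufficiently large, and $\Lambda=4(1+\ln n)$. We use two standard results [5].

- *Gaussian concentration.* If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz in the Euclidean norm, then $\Pr[f(g)>\mathbb Ef+uL]\le\exp(-u^2/2)$.
- *Harris's inequality.* Two decreasing functions of independent bits have nonnegative covariance.

## 4. SPARSIFICATION

**Problem 1 (Influence sparsification).** *Given $G=(V,D,p)$ and $0<\varepsilon<1$, find a network $G'=(V,D',p')$ with $D'\subseteq D$ as small as possible, such that*
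$$(1-\varepsilon)\sigma_G(S)\le\sigma_{G'}(S)\le(1+\varepsilon)\sigma_G(S)\quad\text{for all }S\subseteq V.$$

We call $G'$ an *$\varepsilon$-sparsifier*. In contrast with [14], the retained arcs may receive new probabilities. This is necessary. Join each of $n/2$ sources to each of $n/2$ sinks with probability $1/n$. The mass is $n/4$, and each source has spread $3/2$. Without reweighting, every source must keep half of its arcs when $\varepsilon<1/6$.

**Lower bound.** An *$\alpha$-sketch* for a class of networks encodes each network as a bit string. From this string and any $S$, a fixed decoder returns a value between $\sigma(S)/\alpha$ and $\alpha\sigma(S)$.

We use the following consequence of [1, Theorem 2.6]. For every $\beta>0$ there is $\beta'\in(0,\beta)$ such that, for all large $k$, some graph $\Gamma$ on $\{1,\dots,k\}$ has at most $k^{2-2\beta'}$ non-edges and has its edges partitioned into at most $k^{1+\beta}$ induced matchings. The theorem gives such graphs along a geometric sequence of sizes, and deleting vertices gives the other sizes.

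**Lemma 1.** *Fix $0<\beta<1/10$. For all large $k$ and all integers $B\ge1$, there are $2^{\Omega(Bk^2)}$ networks on a common set of at most $3Bk^{1+\beta}$ nodes, each of mass at most $k^2/2+2Bk^{1+\beta}$, with the following property. For any two of them, the spreads of some seed set differ by a factor of at least $k^{\beta'}/250$. If $B=2k^2$, this property persists when every arc is given a reverse arc of the same probability.*

*Proof.* Let $M=B\lceil k^\beta\rceil$. Create *hubs* $1,\dots,k$, each with probability-one arcs to $M-1$ private leaves. For each matching of $\Gamma$, create $B$ *sources*. For each edge $\{i,j\}$ of that matching with $i<j$, give each of these sources an *optional arc* to hub $j$, with probability $1/B$ and *label* $i$.

There are $m$ optional arcs, where $Bk^2/3\le m\le Bk^2/2$. By the Gilbert–Varshamov bound, there are $2^{\Omega(m)}$ subsets of them that pairwise differ in at least $m/4$ arcs. Each subset defines a network with the stated size and mass.

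Take two of these subsets, named so that $|E_1\setminus E_2|\ge m/8$. Let $Z_i$ be the set of non-neighbors of $i$ in $\Gamma$. At most $2k^{1-\beta'}$ labels have $|Z_i|>k^{1-\beta'}$, and every label occurs on at most $Bk$ arcs. Hence some label $i$ with $|Z_i|\le k^{1-\beta'}$ occurs on at least $Bk/25$ arcs of $E_1\setminus E_2$. Let $S$ be the set of tails of these arcs, so that $|S|\le Bk$.

If $d_j$ of these arcs enter hub $j$, then $d_j\le B$. In the first network, that hub is reached with probability at least $d_j/(2B)$. Thus $\sigma_1(S)\ge Mk/50$.

In the second network, the sources in $S$ have lost their unique arc with label $i$. Since the matchings are induced, all their other arcs enter $Z_i$. Thus $\sigma_2(S)\le Bk+Mk^{1-\beta'}\le2Mk^{1-\beta'}$.

Now add the reverse arcs, with $B=2k^2$. A hub is adjacent to at most $Bk$ sources, and a source to at most $k$ hubs. So the expected number of live simple paths of length $2r$ from a given hub to a hub is at most $(Bk^2/B^2)^r=2^{-r}$. In expectation, a hub therefore reaches at most $2$ hubs and $2k$ sources, and its spread is at most $4M$. This gives $\sigma_2(S)\le Bk+4Mk^{1-\beta'}\le5Mk^{1-\beta'}$. The lower bound on $\sigma_1(S)$ still holds. ∎

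**Theorem 1.** *For every $\beta>0$ there is $c>0$ such that the following hold for all large $n$.*

*(a) If $n\le W\le n^2$, every $n^c$-sketch for networks of mass at most $W$ and mean spread at most $\sqrt W$ uses at least $n^{1-\beta}\sqrt W$ bits in the worst case.*

*(b) Every $n^c$-sketch for undirected networks of mass at most $2n$ uses at least $n^{4/3-\beta}$ bits in the worst case.*

*In both classes, the same worst-case bounds hold for the number of arcs of a network on the same nodes that approximates all spreads within a factor $n^c$.*

*Proof.* It suffices to prove the bounds with $O(\beta)$ in place of $\beta$, for $\beta<1/10$. Apply Lemma 1 and pad with isolated nodes.

For (a), take $k=\lfloor W^{1/2-\beta}\rfloor$ and $B=\lfloor n/(3k^{1+\beta})\rfloor\ge1$. The mass is at most $k^2/2+2n/3\le W$. A source has spread at most $3k^{1+\beta}$, and the spreads of the hubs sum to at most $n$. So $\bar\sigma\le3k^{1+\beta}+2\le\sqrt W$. Also $Bk^2=\Omega(n^{1-3\beta}\sqrt W)$.

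For (b), take $k=\lfloor(n/6)^{1/(3+\beta)}\rfloor$ and $B=2k^2$. The mass is at most $k^2+4n/3\le2n$, and $Bk^2=\Omega(n^{4/3-\beta})$.

In both cases $k\ge n^{1/4}$. For $c=\beta'/10$, even a $2n^c$-sketch must give distinct strings to the networks of Lemma 1. This proves the bounds on bits.

Finally, rounding probabilities to multiples of $n^{-4}$ changes each spread by at most $1/n$. So an approximating network with $s$ arcs yields a $2n^c$-sketch with $O(s\log n)$ bits. ∎

## 5. THE ALGORITHM

### 5.1 DRIFT and its guarantee

**Theorem 2.** *For every directed network with $n\ge2$ and $W\ge1$, and every $0<\varepsilon<1$, there is an $\varepsilon$-sparsifier with at most*
$$\exp\big(C\sqrt{\ln n}\big)\,\varepsilon^{-2}\;n\,\min\{\sqrt W,\ \bar\sigma\}$$
*arcs. A randomized polynomial-time algorithm finds one with probability at least $2/3$.*

If $n$ is bounded or $\varepsilon<1/n$, we can return $G$. Otherwise, set
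$$\gamma=\frac1{100\ln n},\qquad T=\lceil500\gamma^{-2}\ln n\rceil,\qquad K=\frac{\exp(C_0\sqrt{\ln n})}{\varepsilon^2},$$
where $C_0$ is a large constant. Then $K\le n^3$. We run Algorithm 1 with $\delta=\sqrt W/(2nK)$ and with $\delta=1/(2K)$, and keep the smaller output.

> **Algorithm 1: DRIFT**
>
> 1. Set $q\leftarrow p$. No arc is frozen.
> 2. **Repeat** $T$ times:
>    - (a) Freeze every arc with $q_e>\delta$. Let $F=\{e:q_e\le\delta\}$.
>    - (b) Using $q$ as both probabilities and reference weights, estimate the loads $J_e$ from $n^3$ samples. Call the estimates $\hat J_e$.
>    - (c) Freeze every $e\in F$ with $q_e\hat J_e>1/K$.
>    - (d) For every arc never yet frozen, draw an independent standard Gaussian $g_e$ and set $q_e\leftarrow q_e(1+\gamma\tanh g_e)$.
> 3. **Return** the frozen arcs, with probabilities $q$.

By Hoeffding's inequality, all estimates are within $1$ of the true loads with probability $1-o(1)$. We assume this below.

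The analysis rests on the following bound for the derivative of the spread in a random direction. It is proved in Section 6.

**Proposition 1.** *Assume (1) and $K\le n^3$. Let $c\in[-1,1]^F$, and suppose that $p_eJ_e\le12/K$ whenever $c_e\ne0$. Let $g\in\mathbb R^F$ be standard Gaussian. With probability at least $1-2n^{-100}$,*
$$\Big|\sum_{e\in F}c_eg_e\pi_e(S)\Big|\le\frac{\exp(C\sqrt{\ln n})}{\sqrt K}\,\sigma(S)\quad\text{for all }S\subseteq V.$$

Put $\eta=\varepsilon/(20T)\ge n^{-2}$. We choose $C_0$ so that the right-hand side is at most $\eta\sigma(S)$.

### 5.2 One round

Fix a round, and condition on everything before step (d). Let $p(g)$ be the probabilities after that step, and let $\sigma_g$ be their spread function. They satisfy (1) with reference weights $q$. Put
$$c_e(g)=\partial\ln p_e(g)/\partial g_e\in[0,2\gamma]$$
for unfrozen arcs, and $c_e(g)=0$ for frozen arcs. Since $\mathbb E\,p(g)=q$ and the coordinates are independent, averaging any multilinear function of $p(g)$ gives its value at $q$.

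**Lemma 2.** *With probability at least $1-n^{-200}$, every unfrozen arc satisfies $p_eJ_e\le12/K$ in the network $p(g)$.*

*Proof.* Fix an unfrozen arc $e$. Let $f\in[1,n+1]$ be one plus the number of searches that probe $e$ early. This is a fixed function of the arc states. Let $I(g)=\mathbb E_{p(g)}f=1+J_e$.

Tilt the distribution of the arc states by the density $f/I(g)$, and let $\tilde p_b$ be the resulting probability that arc $b$ is live. The tilted distribution has relative entropy at most $\ln(n+1)$. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives $2\sum_b(\tilde p_b-p_b)^2\le\ln(n+1)$. For an unfrozen arc $b$,
$$\frac{\partial\ln I}{\partial g_b}=c_b(g)\,\frac{\tilde p_b-p_b}{1-p_b}.$$
Hence $\|\nabla\ln I\|^2\le8\gamma^2\ln(n+1)$.

By Jensen's inequality, $\mathbb E\ln I(g)\le\ln\mathbb EI(g)=\ln I(0)$. Gaussian concentration now gives $I(g)\le3I(0)$, except with probability $n^{-300}$. Since $e$ was not frozen, $q_eI(0)\le1/K+2\delta\le2/K$. Use $p_e\le2q_e$ and take a union bound over $e$. ∎

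**Lemma 3.** *With probability at least $1-n^{-20}$, the round changes $\ln\sigma(S)$ by at most $3\eta$ for every nonempty $S$.*

*Proof.* Let $g'$ be an independent copy of $g$, and put $g(s)=g\cos s+g'\sin s$ for $0\le s\le\pi/2$. For each $s$, the vectors $g(s)$ and $\dot g(s)$ are independent standard Gaussians. We have
$$\frac{d}{ds}\ln\sigma_{g(s)}(S)=\frac1{\sigma_{g(s)}(S)}\sum_ec_e(g(s))\,\dot g_e(s)\,\pi_e(S),$$
where $\pi_e$ is evaluated at $p(g(s))$. Let $X(s)$ be the maximum absolute value of this derivative over nonempty $S$.

Condition on $g(s)$, and apply Lemma 2 and Proposition 1. This gives $\Pr[X(s)>\eta]\le3n^{-100}$. We always have $X(s)\le\sum_e|\dot g_e(s)|$. By Cauchy–Schwarz, $\mathbb E(X(s)-\eta)^+\le2n^{-48}$.

Let $Z=\max_S|\ln\sigma_g(S)-\ln\sigma_{g'}(S)|$. Then $Z\le1.6\eta+\int(X(s)-\eta)^+ds$, so $\Pr[Z>2\eta]\le n^{-40}$. Thus, except for a set of $g$ of probability $n^{-20}$, we have $\Pr_{g'}[Z>2\eta]\le n^{-20}$. For such $g$,
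$$(1-n^{-20})\exp(-2\eta)\,\sigma_g(S)\le\mathbb E_{g'}\sigma_{g'}(S)\le\exp(2\eta)\,\sigma_g(S)+n^{-19}.$$
The middle term is the spread before the round. ∎

### 5.3 Proof of Theorem 2

**Accuracy.** By Lemma 3, with probability $1-o(1)$ every $\ln\sigma(S)$ stays within $3T\eta=0.15\varepsilon$ of its initial value throughout the run.

For $|x|\le1$ we have $\sqrt{1+x}\le1+x/2-x^2/16$. Also $\mathbb E\tanh^2g_e\ge1/3$. So each update multiplies $\sqrt{q_e}$ by a factor of mean at most $1-\gamma^2/48$. At the end,
$$\mathbb E\big[\sqrt{q_e}\cdot\mathbf 1\{e\text{ was never frozen}\}\big]\le n^{-10}.$$
With probability $1-o(1)$, all such arcs therefore have $q_e\le n^{-8}$. Deleting them changes each spread by at most $n^{-5}$. So the output is an $\varepsilon$-sparsifier.

**Size.** Each $q_e$ is a nonnegative martingale, so it ever exceeds $\delta$ with probability at most $p_e/\delta$. With probability at least $3/4$, step (a) freezes at most $4W/\delta$ arcs in total.

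An arc frozen in step (c) has $q_eJ_e\ge1/(2K)$. So this step freezes at most $2K\sum_eq_eJ_e$ arcs per round. We bound the sum in two ways.

First, in any search, the early arcs leaving one node have total weight at most $(K+1)\delta$. Hence $\sum_eq_eJ_e\le2Kn^2\delta$. For $\delta=\sqrt W/(2nK)$, the output has $O(TKn\sqrt W)$ arcs.

Second, $\sum_{e\text{ leaving }y}q_e\Pr[e\text{ is probed}]$ is the expected number of live probed arcs leaving $y$. In the search from $t$, this is at most $\Pr[y\to t]$. By accuracy, $\sum_eq_eJ_e\le2n\bar\sigma$. For $\delta=1/(2K)$, the output has $O(KW+TKn\bar\sigma)=O(TKn\bar\sigma)$ arcs.

Since $T=O(\ln^3n)$, the theorem follows. ∎

## 6. THE DERIVATIVE OF THE SPREAD

We now prove Proposition 1. Throughout, (1) holds and $S$ is nonempty. We omit $S$ from the notation when it is fixed.

For a small arc $e$, write $\pi_{t,e}=\pi^{\rm early}_{t,e}+\pi^{\rm late}_{t,e}$, according to how the search from $t$ probes $e$. Let $\Pi_{t,y}$ be the sum of $\pi_{t,e}$ over the small arcs leaving $y$. Dropping the index $t$ means summing over $t$.

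### 6.1 Pivotal arcs

**Lemma 4.** *With the convention $0/0=0$,*
$$\text{(a) }\sum_{e\in F}\frac{(\pi_e^{\rm early})^2}{p_eJ_e}\le\Lambda\sigma,\qquad\text{(b) }\sum_y\frac{\Pi_y^2}{\min\{\sigma,\ a_y+\Pi_y\}}\le\Lambda\sigma,$$
$$\text{(c) }\sum_t\Big(\sum_y\Pi_{t,y}^2\Big)^{1/2}\le\sqrt\Lambda\,\sigma.$$

*Proof.* Fix $t$ and let $P_t=\Pr[S\to t]$. Suppose the search from $t$ is about to probe a small arc $e$. Let $m_0\ge m_1$ be the conditional probabilities of $S\not\to t$ if $e$ turns out dead or live, respectively. Put $\Delta=m_0-m_1$. Then $\pi_{t,e}=\mathbb E[p_e\Delta;\ e\text{ probed}]$. Define
$$\mathcal E_{t,e}=\mathbb E\Big[\frac{p_e\Delta^2}{m_0(1-m_1)};\ e\text{ probed}\Big].$$

The binary entropy $h$ satisfies $-h''\ge1/(m_0(1-m_1))$ on $[m_1,m_0]$. So this probe lowers the expected conditional entropy of the event $S\to t$ by at least $p_e(1-p_e)\Delta^2/(2m_0(1-m_1))$. No probe raises it. Since $p_e\le1/2$,
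$$\sum_{e\in F}\mathcal E_{t,e}\le4h(P_t)\le4P_t\big(1+\ln(1/P_t)\big).$$
By concavity and $\sum_tP_t=\sigma\ge1$, we obtain
$$\sum_t\sum_{e\in F}\mathcal E_{t,e}\le\Lambda\sigma.\tag{2}$$

Whether a probe is early is determined by the history before it. Cauchy–Schwarz and $m_0(1-m_1)\le1$ therefore give $(\pi_e^{\rm early})^2\le p_eJ_e\sum_t\mathcal E_{t,e}$. This proves (a).

In the rest of the proof, sums over $e$ run over the small arcs leaving $y$. Cauchy–Schwarz gives
$$\Pi_{t,y}^2\le b_{t,y}\sum_e\mathcal E_{t,e},\qquad b_{t,y}=\sum_e\mathbb E[p_em_0(1-m_1);\ e\text{ probed}].$$
At most one probed arc leaving $y$ is live. Dropping the factor $m_0$ gives
$$b_{t,y}\le\sum_e\Pr[e\text{ is probed and live},\ S\to t]\le P_t.$$
Dropping $1-m_1$ instead, and writing $m_0=m_1+\Delta$, gives
$$b_{t,y}\le\Pr[y\to t,\ S\not\to t]+\Pi_{t,y}.$$
So $\sum_tb_{t,y}\le\min\{\sigma,a_y+\Pi_y\}$. Cauchy–Schwarz over $t$ and (2) prove (b).

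Finally, $\sum_y\Pi_{t,y}^2\le P_t\sum_{e'\in F}\mathcal E_{t,e'}$. Another application of Cauchy–Schwarz proves (c). ∎

Part (a) will handle the early probes. For the late probes, fix $c\in[-1,1]^F$. For $Y\subseteq V$, define
$$N(S,Y)=\sum_t\Big|\sum_{e\in F\text{ with tail in }Y}c_eg_e\,\pi^{\rm late}_{t,e}(S)\Big|.$$
Taking absolute values separately for each $t$ will let us discard arbitrary sets of targets later.

**Lemma 5.** *We have $\mathbb E\,N(S,Y)\le\sqrt{8\Lambda/K}\,\sigma$. If $\min\{\sigma,a_y+\Pi_y\}\le b$ for all $y\in Y$, then $N(S,Y)$ is a Lipschitz function of $g$ with constant at most $\sqrt{8\Lambda\sigma b/K}$.*

*Proof.* Fix $t$ and $y$. Let $\mathcal A$ be the event that $S\to y$, that $S\not\to t$, and that the small arcs from $y$ into $A_t$ have total reference weight at least $K\delta$. On $\mathcal A$ all these arcs are pivotal. So $\Pi_{t,y}\ge(K\delta/2)\Pr[\mathcal A]$.

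If a small arc $e$ leaving $y$ is pivotal, probed late, and dead, then $\mathcal A$ holds. The first two properties are independent of the third. Hence
$$\pi_{t,e}^{\rm late}\le\frac{p_e}{1-p_e}\Pr[\mathcal A]\le4\delta\Pr[\mathcal A]\le\frac8K\,\Pi_{t,y}.$$
Summing over the small arcs leaving $y$, we get
$$\sum_e(\pi^{\rm late}_{t,e})^2\le\frac8K\,\Pi_{t,y}^2,\qquad\sum_e(\pi^{\rm late}_e)^2\le\frac8K\,\Pi_y^2.$$

The first inequality and Lemma 4(c) bound the mean. The numbers $\pi^{\rm late}_{t,e}$ are nonnegative, so the Lipschitz constant is at most the Euclidean norm of $(\pi_e^{\rm late})$ on the arcs with tail in $Y$. The second inequality and Lemma 4(b) bound this norm. ∎

### 6.2 Reducing the number of seeds

The next lemma says that a cascade cannot be too sure of reaching many nodes that all have large gain.

**Lemma 6.** *If $0<\theta\le n$ and $a_x(S)\ge\theta$ for all $x\in Y$, then*
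$$\mathbb E\,2^{-|R(S)\cap Y|}\ge\exp\Big(-\frac{\Lambda\sigma}{4\theta}\Big).$$

*Proof.* Let $\nu=|R(S)\cap Y|$. Fix $t$ and $0<\lambda\le1/2$. For $x\in Y$, define
$$u_x=\lambda(1-\lambda)^{\nu-1}\mathbf 1\{S\to x\},\qquad v_x=\mathbf 1\{x\to t,\ S\not\to t\}.$$
Also put $w=(1-\lambda)^\nu$ and $z=\mathbf 1\{S\not\to t\}$.

Explore forward from $S$, revealing one arc at a time from a reached node to an unreached node, until $R(S)$ is known. A hat denotes conditional expectation given the exploration so far. For the arc $e$ about to be revealed, let $df$ be the value of $f$ with $e$ live minus its value with $e$ dead.

The tail of $e$ is already reached. If $S\not\to t$ with $e$ live, then no live path to $t$ uses $e$, so $dv_x=0$. Otherwise $v_x=0$ with $e$ live. In both cases,
$$dz\le dv_x\le0.$$

Let $\nu_0\le\nu_1$ be the values of $\nu$ with $e$ dead and live. Only newly reached nodes can have $du_x>0$. Therefore
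$$\sum_x(du_x)^+\le\lambda(\nu_1-\nu_0)(1-\lambda)^{\nu_1-1}\le(1-\lambda)^{\nu_0}-(1-\lambda)^{\nu_1}=-dw.$$

Both displayed inequalities survive conditional expectation. Together they give $\sum_xd\hat u_x\,d\hat v_x+d\hat w\,d\hat z\ge0$. The expected increment of a product $\hat f\hat f'$ at this step is $p_e(1-p_e)\,d\hat f\,d\hat f'$. So
$$\sum_x\hat u_x\hat v_x+\hat w\hat z$$
is a submartingale.

At the end of the exploration, $\hat u_x\hat v_x=0$, because $S\to x$ forces $v_x=0$. Also $\hat w\hat z\le w$. Comparing the beginning with the end gives
$$\sum_{x\in Y}\mathbb Eu_x\cdot\Pr[x\to t,\ S\not\to t]\le\mathbb Ew\cdot\Pr[S\to t].$$

Sum over $t$, and write $\phi(\lambda)=\mathbb E(1-\lambda)^\nu$. Since $\sum_x\mathbb Eu_x=-\lambda\phi'(\lambda)$, we obtain
$$-\frac{\phi'(\lambda)}{\phi(\lambda)}\le\frac{\sigma}{\theta\lambda}.$$
By Jensen's inequality and $\mathbb E\nu\le\sigma$, we have $\phi(1/(2n))\ge\exp(-\sigma/n)\ge\exp(-\sigma/\theta)$. Integrating from $1/(2n)$ to $1/2$ completes the proof. ∎

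The set of nodes with large gain depends on $S$, so we need a short approximate description of it. Call $H\subseteq V$ a *$\theta$-container* for $S$ if

- every $y\notin H$ has $a_y<\theta$ and $\Pi_y<\theta$, and
- all but at most $2\Lambda\sigma/\theta$ nodes of $H$ have $a_y\ge\theta/4$.

**Lemma 7.** *For $\theta,\rho\in[1,n]$, there is a family of at most $\exp(C(1+\rho/\theta)\ln^2n)$ sets that includes a $\theta$-container for every $S$ with $\sigma(S)\le2\rho$.*

*Proof.* Draw a list of $m=\lceil100(n/\theta)\ln n\rceil$ independent sets $A_t$, each with a fresh uniform target $t$ and fresh arc states. Such a set meets $S$ with probability $\sigma/n$. It contains $y$ and avoids $S$ with probability $a_y/n$.

Let $H_0$ consist of the nodes that lie in at least $m\theta/(2n)$ of the listed sets avoiding $S$. By the Chernoff and Markov inequalities, with probability at least $1/2$ both of the following hold:

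- $\{y:a_y\ge\theta\}\subseteq H_0\subseteq\{y:a_y\ge\theta/4\}$;
- $S$ meets at most $8m\rho/n$ of the listed sets.

Take $n+1$ independent lists. There are at most $2^n$ seed sets, so with positive probability each of them has a successful list. Fix such a choice of lists. Then $H_0$ is specified by naming a list and the sets in it that meet $S$.

Add to $H_0$ the nodes with $a_y<\theta\le\Pi_y$. Each contributes at least $\theta/2$ to the sum in Lemma 4(b), so there are at most $2\Lambda\sigma/\theta$ of them. The result is a $\theta$-container, and its description has $O((1+\rho/\theta)\ln^2n)$ bits. ∎

Given $Y\subseteq V$, *expose* all arcs whose tails lie outside $Y$, and let $\tau$ denote their states. Let $R^\tau(S)$ be the set of nodes reachable from $S$ along live exposed arcs.

**Lemma 8.** *Let $Y$ be a subset of a $\theta$-container for $S$, where $1\le\theta\le n$. There are sets $S^\tau\subseteq S$ such that*
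$$R^\tau(S^\tau)\cap Y=R^\tau(S)\cap Y\qquad\text{and}\qquad\mathbb E|S^\tau|\le5\Lambda\sigma/\theta.$$

*Proof.* Write $S=\{s_1,\dots,s_r\}$ and $R_i=R^\tau(\{s_1,\dots,s_i\})$, with $R_0=\emptyset$. Put $s_i$ in $S^\tau$ if $R_i\setminus R_{i-1}$ meets $Y$. The first property is then immediate.

Mark each node of $Y$ independently with probability $1/2$. Let $\mathcal U_i$ be the event that $R_i$ has no marked node. For a set $R$, let $\psi_i(R)$ be the probability that $s_i$ reaches a marked node along live exposed arcs while staying outside $R$. It is zero if $s_i\in R$, and it is decreasing in $R$.

Condition on $R_{i-1}$ and on its marks. The arcs and marks outside $R_{i-1}$ keep their original distribution. So $R_i\setminus R_{i-1}$ has a marked node with conditional probability $\psi_i(R_{i-1})$. Both $\psi_i(R_{i-1})$ and the indicator of $\mathcal U_{i-1}$ are decreasing in the arc states and marks. Harris's inequality gives
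$$1-\Pr[\mathcal U_i\mid\mathcal U_{i-1}]=\mathbb E[\psi_i(R_{i-1})\mid\mathcal U_{i-1}]\ge\mathbb E\psi_i(R_{i-1})\ge\tfrac12\Pr[s_i\in S^\tau].$$

Summing over $i$ and using $1-x\le-\ln x$, we get
$$\mathbb E|S^\tau|\le-2\ln\Pr[\mathcal U_r]\le-2\ln\mathbb E\,2^{-|R(S)\cap Y|}.$$
Apply Lemma 6, with threshold $\theta/4$, to the nodes of $Y$ with gain at least $\theta/4$. There are at most $2\Lambda\sigma/\theta$ other nodes in $Y$. The last expression is therefore at most $2(1+2\ln2)\Lambda\sigma/\theta\le5\Lambda\sigma/\theta$. ∎

### 6.3 Late probes and all seed sets

Set $Q=\exp(\sqrt{\ln n})$, $\ell=\lceil\sqrt{\ln n}\rceil$ and $\theta_j=Q^j$. Thus $\theta_{\ell-1}<n\le\theta_\ell$. For a sufficiently large absolute constant $C_1$, let
$$\kappa=C_1\sqrt{Q\ln^4n/K},\qquad\kappa_j=6^{\ell-1-j}\kappa.$$

**Lemma 9.** *Let $K\le n^3$ and $0\le j<\ell$. For every network on $V$, every choice of small arcs satisfying (1), and every $c\in[-1,1]^F$, with probability at least $1-n^{-100}$,*
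$$N(S,V)\le\kappa_j\Big(\sigma(S)+\frac{\theta_j|S|}{5\Lambda}\Big)\quad\text{for all }S\subseteq V.\tag{3}$$

*Proof.* We use downward induction on $j$. The empty seed set is trivial. For nonempty $S$, let $\rho$ be the power of two with $\rho\le\sigma(S)<2\rho$. For each $j<i<\ell$, choose a $\theta_i$-container $H_i$ for $S$ from the family of Lemma 7. These choices do not depend on $g$.

Partition $V$ into the classes
$$Y_i(S)=H_i\setminus\bigcup_{i'>i}H_{i'}\quad(j<i<\ell),\qquad Y_j(S)=V\setminus\bigcup_{i>j}H_i.$$
Every $y\in Y_i(S)$ satisfies $\min\{\sigma,a_y+\Pi_y\}\le2\min\{\rho,\theta_{i+1}\}$. For $i<\ell-1$ this holds because $y\notin H_{i+1}$. For $i=\ell-1$ it holds because $\rho\le n\le\theta_\ell$. By Lemma 5, the squared Lipschitz constant of $N(S,Y_i(S))$ is at most
$$\frac{32\Lambda\rho\,\min\{\rho,\theta_{i+1}\}}K.\tag{4}$$

**The lowest class.** Apply Gaussian concentration to each $S$, with failure probability $n^{-103|S|}$. By Lemma 5 and (4), except with total probability $n^{-101}$, every $S$ satisfies
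$$N(S,Y_j(S))\le\sqrt{\frac{8\Lambda}K}\,\sigma+C\sqrt{\frac{\Lambda\sigma\,Q\theta_j|S|\ln n}K}\le\kappa\Big(\sigma+\frac{\theta_j|S|}{5\Lambda}\Big).\tag{5}$$
The last step uses the arithmetic–geometric mean inequality. For $j=\ell-1$ this is the only class, which proves the base case.

**The higher classes.** Fix $i>j$, a value of $\rho$, and a set $Y$. Let $\Phi(g)$ be the maximum of $N(S,Y)$ over the seed sets $S$ with this value of $\rho$ and with $Y_i(S)=Y$. We first bound $\mathbb E\Phi$.

Expose the arcs whose tails lie outside $Y$. Let $G^\tau$ be the network in which these arcs have probability $0$ or $1$ according to $\tau$. Its small arcs are the arcs of $F$ with tail in $Y$, with the same reference weights and coefficients. Exposure changes neither the search rule nor the definition of a late probe for these arcs. A superscript $\tau$ denotes quantities in $G^\tau$.

Take $S^\tau$ from Lemma 8, with threshold $\theta_i$, and consider a target $t$.

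- If $t\in R^\tau(S)$, no unexposed arc is pivotal for $S\to t$.
- If $t\notin R^\tau(S)$, every live path from $S$ to $t$ visits $Y$. Its first node in $Y$ lies in $R^\tau(S)\cap Y=R^\tau(S^\tau)\cap Y$. So $S\to t$ and $S^\tau\to t$ are the same event, whatever the states of the unexposed arcs.

Thus, for every small arc $e$ with tail in $Y$,
$$\pi^{\rm late}_{t,e}(S)=\mathbb E_\tau\big[\mathbf 1\{t\notin R^\tau(S)\}\,\pi^{{\rm late},\tau}_{t,e}(S^\tau)\big].$$
The triangle inequality gives $N(S,Y)\le\mathbb E_\tau N^\tau(S^\tau,V)$.

Let $X^\tau(g)\ge0$ be the largest amount by which any seed set violates (3) at level $i$ in $G^\tau$. By induction, $X^\tau=0$ with probability at least $1-n^{-100}$. We always have $X^\tau\le n\sum_e|g_e|$. Hence $\mathbb E_gX^\tau\le n^{-40}$. By Lemma 8 and $\mathbb E_\tau\sigma^\tau(S^\tau)\le\sigma(S)$,
$$N(S,Y)\le\kappa_i\Big(\sigma(S)+\frac{\theta_i\,\mathbb E|S^\tau|}{5\Lambda}\Big)+\mathbb E_\tau X^\tau\le4\kappa_i\rho+\mathbb E_\tau X^\tau.$$
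The right-hand side does not depend on $S$. Therefore $\mathbb E\Phi\le4\kappa_i\rho+n^{-40}$.

It remains to take a union bound over $Y$. For fixed $i$ and $\rho$, the set $Y$ is determined by the containers $H_{i'}$ with $i'\ge i$. By Lemma 7 it has at most $\exp(C(1+\rho/\theta_i)\ln^3n)$ possible values. The function $\Phi$ is a maximum of functions obeying the Lipschitz bound (4), so it obeys (4) too. Moreover,
$$\min\{\rho,\theta_{i+1}\}\,(1+\rho/\theta_i)\le2Q\rho.$$
Apply Gaussian concentration, with a union bound over $i$, $\rho$ and $Y$. Except with probability $n^{-101}$, every $\Phi$ exceeds its mean by at most $C\rho\sqrt{Q\ln^4n/K}$. Since $K\le n^3$, the term $n^{-40}$ is absorbed, and
$$N(S,Y_i(S))\le(4\kappa_i+\kappa)\,\sigma(S)\le5\kappa_i\,\sigma(S)\tag{6}$$
for all $S$ and all $i>j$.

Add (5) and (6) over the classes. The identity $\kappa+5\sum_{j<i<\ell}\kappa_i=\kappa_j$ gives (3). ∎

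*Proof of Proposition 1.* For fixed $S$, the sum $\sum_ec_eg_e\pi_e^{\rm early}(S)$ is a centered Gaussian. By Lemma 4(a) and the assumption on loads, its variance is at most $12\Lambda\sigma(S)/K$. Take a union bound with failure probability $n^{-102|S|}$ for each $S$. Except with probability $n^{-100}$, every such sum has absolute value at most
$$C\sqrt{\Lambda\,\sigma(S)\,|S|\ln n/K}\le C\,\sigma(S)\ln n/\sqrt K.$$

The corresponding sum for late probes has absolute value at most $N(S,V)$. By Lemma 9 with $j=0$, this is at most $2\kappa_0\sigma(S)$ for all $S$, except with probability $n^{-100}$. Finally, $\kappa_0\le\exp(C\sqrt{\ln n})/\sqrt K$. ∎

## 7. APPLICATION: INFLUENCE MAXIMIZATION

The experiments of [14] select seeds on a sparse network and evaluate them on the original one. For the networks produced by DRIFT, this procedure has a worst-case guarantee.

**Corollary 1.** *Let $G'$ be an $\varepsilon$-sparsifier of $G$, and let $\mathcal S$ be any nonempty family of feasible seed sets. If $S\in\mathcal S$ achieves a fraction $\alpha$ of the optimum over $\mathcal S$ in $G'$, then it achieves a fraction $(1-2\varepsilon)\alpha$ of the optimum over $\mathcal S$ in $G$.*

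*Proof.* For every $S^*\in\mathcal S$,
$$\sigma_G(S)\ge\frac{\sigma_{G'}(S)}{1+\varepsilon}\ge\frac{\alpha\,\sigma_{G'}(S^*)}{1+\varepsilon}\ge\alpha\,\frac{1-\varepsilon}{1+\varepsilon}\,\sigma_G(S^*).\qquad∎$$

The family $\mathcal S$ may encode a budget, seed costs, or quotas, and may be chosen after $G'$ has been computed. For fixed $\varepsilon$, a network of mass $O(n)$ can thus be replaced once and for all by one with $n^{3/2+o(1)}$ arcs. If its mean spread is $n^{o(1)}$, then $n^{1+o(1)}$ arcs suffice, even when large seed sets reach most of the network.

## 8. CONCLUSIONS AND FUTURE WORK

For fixed $\varepsilon$ and $n\le W\le n^2$, Theorems 1 and 2 show that the worst-case size of an influence sparsifier for directed networks of mass at most $W$ is $n^{1\pm o(1)}\sqrt W$. No other representation is more than a factor $n^{o(1)}$ smaller in the worst case. The guarantee concerns the expected number of activated nodes. It does not cover the likelihood of individual traces, which is the objective in [14].

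Three questions remain. For undirected networks of mass $O(n)$, our bounds leave the exponent between $4/3$ and $3/2$, and the output of DRIFT need not be undirected. We do not know whether the factor $\exp(C\sqrt{\ln n})$ can be made polylogarithmic. Finally, we have shown only that DRIFT runs in polynomial time; a near-linear implementation would require a faster way to identify arcs of high load.
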